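# Recurrence Replaces the Number of States in Percentile Criterion Optimization with Block-Independent Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The percentile criterion asks for a policy whose return is large with posterior probability at least $1-\delta$. Lobo, Cousins, Zick and Petrik optimize it approximately with a Value-at-Risk Bellman operator. Their loss bound is linear in the horizon $H=1/(1-\gamma)$ and pays for a union bound over the $S$ states. We prove a more general bound in which both costs depend instead on how long a trajectory stays in each independent block of the posterior.

Suppose that the states are independent under the posterior and that the one-step values are $\sigma$-sub-Gaussian. Then a loss of at most $\sigma H\sqrt{8\ln(H/\delta)}$ is attainable for every $S$, with arbitrary cycles. Unless P = NP, no polynomial-time algorithm improves the constant $\sqrt8$ for fixed $\delta$ as $H\to\infty$. When uncertain states are revisited sufficiently rarely, the factor $H$ falls to $\sqrt H$. More generally, for block-independent sub-Gaussian posteriors we determine the best worst-case loss attainable in polynomial time up to an absolute constant. That result assumes P ≠ NP, large $H$, $\delta\le1/8$ and a mild restriction on the recurrence parameters.

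## 1 Introduction

In offline reinforcement learning, a policy must be chosen from a fixed batch of data, which leaves the transition probabilities uncertain. A Bayesian learner describes this uncertainty by a posterior. The *percentile criterion* [2] then selects the policy with the largest $\delta$-quantile of the expected return. Exact optimization is NP-hard, so algorithms are judged by their loss against the optimal quantile $\rho^\star$.

Lobo et al. [1] apply a Value at Risk (VaR) in every Bellman update. With $\alpha=\delta/(2SA)$, their certified return $\hat\rho$ satisfies

$$\rho^\star-\hat\rho\le H\max_{s,a}\Big(\mathrm{VaR}_{1-\alpha}[\tilde p_{s,a}^\top\hat w_{s,a}]-\mathrm{VaR}_{\alpha}[\tilde p_{s,a}^\top\hat w_{s,a}]\Big),\tag{1}$$

where $\tilde p_{s,a}^\top\hat w_{s,a}$ is the random one-step value of the pair $(s,a)$. With $N$ samples, the loss is asymptotically at most $H\sigma_{\max}\sqrt{8\ln(1/\alpha)/N}$. We quote the poster version of [1]. The full version uses tail levels proportional to $1/S$ and has $\ln(S/\delta)$ in the asymptotic bound.

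This analysis requires the updates at all states to be accurate simultaneously, although a trajectory sees only about $H$ states. It also adds the errors of successive steps, although errors at independent states partly cancel. Cycles make both observations hard to exploit. A transition probability is drawn once and reused on every visit, and the number of visits depends on the draw.

**Our Contributions.** We address two questions: (a) *what should replace $S$ and $H$ in (1)?* and (b) *can any efficient algorithm do better?*

We split the states into blocks that are independent under the posterior, and use three parameters. A block has at most $D$ states. The expected discounted time spent in it is at most $G$. That time varies across models by a factor of at most $R$. Put $\kappa=DR$.

1. For every posterior, we prove a loss bound that contains (1) as a special case (Theorem 3.4). It shows that the VaR operator may be run at level $\delta/(2\kappa)$ after an explicit correction. With independent states one can take $\kappa\le H$, whatever their distributions.
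2. For $\sigma$-sub-Gaussian one-step values, we obtain loss at most $4\sigma\Psi$ (Theorem 3.6), where
$$\Psi=H\min\{\kappa-1,\sqrt{\ln\kappa}\}+\sqrt{HG\ln(1/\delta)}.\tag{2}$$
3. Unless P = NP, the rate $\sigma\Psi$ is optimal among all polynomial-time algorithms (Theorem 4.1). This holds for large $H$, $\delta\le1/8$ and $1\le R\le G\le H$, provided $G\ge2$ when $D\ge2$. For independent states and fixed $\delta$, we also identify the optimal leading constant as $H\to\infty$.

The smaller rates come from independence. If all states form a single block, we recover the rate of [1].

### 1.1 Related Work

Delage and Mannor [2] introduced the criterion, proved that it is NP-hard, and gave an approximation for Dirichlet posteriors. Robust MDP methods [3, 4] divide the failure probability among state-action pairs. Song, Wang and Zhou [5] certify the quantile operator for independent Dirichlet posteriors at level $1-(1-\delta)^{1/S}$, which is still of order $\delta/S$. Benyamine et al. [6] show that, for a model drawn once, the only nonconstant monotone law-invariant risk measures with exact Bellman equations are the essential infimum and supremum. Bellman methods for percentiles are therefore necessarily approximate.

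Entropic risk has been applied to model uncertainty in [7, 8]. Cancellation of posterior errors across steps is known for acyclic MDPs, through variance recursions [9, 10] and through O'Donoghue's recursion for cumulant generating functions [11]. Our case $D=R=G=1$ follows that idea, and our contribution is the treatment of cycles and blocks. Mannor et al. [12] study the bias and variance of value estimates by a second-order expansion. Our proof reveals a random model along a trajectory, a standard device for random walks in random environments [13].

Hardness is known for MDPs with a finite list of joint models [14, 15]. Our reduction works with independent states and a fixed discount factor, and it yields a gap that matches the upper bound.

## 2 Preliminaries

An MDP has $S$ states, $A$ actions, known rewards $r(s,a,s')$, an initial distribution $p_0$ and a discount factor $\gamma\in(0,1)$. The model $\tilde P$ is drawn once from the posterior. We call its transition vectors $\tilde p_{s,a}$ *rows*. Let $\Pi$ be the set of stationary randomized policies, and let $\rho(\pi,P)$ be the expected discounted return.

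For $v\in\mathbb R^S$, write $w_{s,a}=r_{s,a}+\gamma v$. Hats and bars on $v$ carry over to $w$. The random occupancy $\tilde d^\pi(s)=\sum_t\gamma^t\Pr[s_t=s\mid\tilde P]$ sums to $H$. Telescoping gives, for every $v$,

$$\rho(\pi,\tilde P)-p_0^\top v=\sum_s\tilde d^\pi(s)\sum_a\pi(a|s)\big(\tilde p_{s,a}^\top w_{s,a}-v(s)\big).\tag{3}$$

We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

**Percentile Criterion.** Let $\mathrm{VaR}_\alpha[X]=\sup\{t:\Pr[X\ge t]\ge1-\alpha\}$. Each of the events $X<\mathrm{VaR}_\alpha[X]$ and $X>\mathrm{VaR}_{1-\alpha}[X]$ has probability at most $\alpha$. Throughout, $\delta\in(0,1/2)$ and

$$\rho_\delta(\pi)=\mathrm{VaR}_\delta[\rho(\pi,\tilde P)],\qquad\rho^\star=\sup_{\pi\in\Pi}\rho_\delta(\pi).$$

The *loss* of $\pi$ is $\rho^\star-\rho_\delta(\pi)$.

**Recurrence Profiles.** Partition the states into *blocks* so that the families of rows belonging to different blocks are mutually independent. Dependence inside a block, including dependence between actions, is arbitrary. We say that *the states are independent* if the blocks are singletons. With $B(s)$ the block of $s$, let

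$$g^\pi_P(s)=\mathbb E^\pi_P\Big[\sum_{t\ge0}\gamma^t\mathbf 1\{s_t\in B(s)\}\,\Big|\,s_0=s\Big]\in[1,H].$$

A block is *risky at $v$* if it contains a state $s$ for which some $\tilde p_{s,a}^\top w_{s,a}$ is not almost surely constant. Known absorbing states, for example, are not risky.

**Definition 2.1.** Let $D,R,G\ge1$, with $D$ an integer. The posterior has *profile $(D,R,G)$ at $v$* if every risky block has at most $D$ states, and for each $\pi\in\Pi$ there are deterministic numbers $c_s\in(0,G]$ such that, almost surely,

$$c_s/R\le g^\pi_{\tilde P}(s)\le c_s\quad\text{for all }s\text{ in risky blocks}.\tag{4}$$

The profile has *defect* $\zeta$ if, for each $\pi$, (4) is only required with probability at least $1-\zeta$. The defect is zero unless we say otherwise. We write $\kappa=DR$.

A profile remains valid when any of its entries is increased. The following profiles hold at every $v$, with $c_s=G$.

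| Posterior | Profile | $\kappa$ |
|---|---|---|
| Arbitrary | $(S,1,H)$ | $S$ |
| Independent blocks of at most $D$ states | $(D,H,H)$ | $DH$ |
| Independent states | $(1,H,H)$ | $H$ |
| Independent states, each uncertain state having return probability at most $\theta$ under all policies and models | $(1,\frac1{1-\theta},\frac1{1-\theta})$ | $\frac1{1-\theta}$ |

The union bound can affect the policy as well as the certificate.

**Example 2.2.** Let $\gamma=1/2$ and $S\ge4$. Two states are absorbing with zero reward, and $p_0$ is uniform on the others. Each initial state has two actions, both leading to absorption. The first pays $1/2$. The second has a random row, independent across states. With probability $2\delta/S$ it leads to one absorbing state and pays $0$. Otherwise it leads to the other and pays $1$.

At any level below $2\delta/S$, the VaR operator selects the first action and earns $1/2$. The profile is $(1,1,1)$, so Corollary 3.5 below allows the level $\delta/2$. This selects the second action and certifies the return $1-8/S$.

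## 3 Clipped Entropic Framework

Fix $\alpha\in[0,1/2)$ and $\beta\in(0,\infty]$. For a bounded random variable $X$, let $[X]$ be $X$ clipped to the interval $[\mathrm{VaR}_\alpha[X],\mathrm{VaR}_{1-\alpha}[X]]$. When $\alpha=0$, set $[X]=X$. Define

$$L(X)=-\tfrac1\beta\ln\mathbb Ee^{-\beta[X]},\qquad U(X)=\tfrac1\beta\ln\mathbb Ee^{\beta[X]}.$$

When $\beta=\infty$, we require $\alpha>0$ and set $L=\mathrm{VaR}_\alpha$ and $U=\mathrm{VaR}_{1-\alpha}$. Our Bellman operator is

$$(\mathcal Tv)(s)=\max_aL\big(\tilde p_{s,a}^\top w_{s,a}\big).$$

The choice $\beta=\infty$ gives the operator of [1]. All proofs are in the appendices.

**Proposition 3.1 (Validity).** *The operator $\mathcal T$ is monotone and is a $\gamma$-contraction in the maximum norm.*

Let $\hat v$ be its fixed point and $\hat\pi$ a deterministic greedy policy. Value iteration converges geometrically to $\hat v$ and uses only the marginal law of each row.

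By (3), the error of a value function is a sum of random residuals with random weights. The following inequality controls such sums.

**Lemma 3.2 (First-Entry Inequality).** *Suppose that the posterior has profile $(D,R,G)$ with defect $\zeta$ at some $v$, and fix $\pi\in\Pi$. Let each $Y_s$ be a bounded function of the rows of $B(s)$ that is almost surely constant if $B(s)$ is not risky. Put $Z=\sum_s\tilde d^\pi(s)Y_s$, and let $t>0$.*

*(a) If $\zeta=0$, and $Y_s\ge0$ and $\mathbb EY_s\le\eta$ for all $s$, then $\mathbb EZ\le\kappa H\eta$.*

*(b) If $\mathbb Ee^{Y_s}\le1$ for all $s$, then $\Pr[Z>H\ln\kappa+Gt]\le e^{-t}+\zeta$.*

*(c) If $D=1$, $m\ge0$, and $\mathbb Ee^{Y_s}\le e^m$ and $\mathbb E(Y_s)_-\le\eta$ for all $s$, then*
$$\Pr\big[Z>H(Rm+(R-1)\eta)+Gt\big]\le e^{-t}+\zeta.$$

Now let $(D,R,G)$ be any profile at $\hat v$. Write $X_{s,a}=\tilde p_{s,a}^\top\hat w_{s,a}$ and $\eta=\max_{s,a}\mathbb E\big|X_{s,a}-[X_{s,a}]\big|$. Define

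$$\Delta=\frac{H\ln\kappa+G\ln(2/\delta)}{\beta}+\frac{2\kappa H\eta}{\delta}\,\mathbf 1\Big\{\alpha>\frac{\delta}{2SA}\Big\},\qquad\hat\rho=p_0^\top\hat v-\Delta.\tag{5}$$

**Proposition 3.3 (Certified Return).** *We have $\Pr[\rho(\hat\pi,\tilde P)\ge\hat\rho]\ge1-\delta$. Hence $\hat\rho\le\rho_\delta(\hat\pi)\le\rho^\star$.*

### 3.1 Performance Guarantees

**Theorem 3.4 (Performance).** *Consider any posterior and any profile at $\hat v$. Let $W_{s,a}=U(X_{s,a})-L(X_{s,a})$. Every $\pi\in\Pi$ satisfies*

$$\rho_\delta(\pi)-\hat\rho\le\mathrm{VaR}_{2\delta}\Big[\sum_{s,a}\tilde d^\pi(s)\pi(a|s)W_{s,a}\Big]+2\Delta.$$

*In particular, $\rho^\star-\hat\rho\le H\max_{s,a}W_{s,a}+2\Delta$.*

Taking $\alpha=\delta/(2SA)$ and $\beta=\infty$ gives $\Delta=0$ and recovers (1). Even for this choice, the first inequality charges only for pairs that the competing policy visits. A larger $\alpha$ replaces $SA$ by $\kappa$.

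**Corollary 3.5.** *Let $\beta=\infty$ and $\alpha=\delta/(2\kappa)$, and suppose that the posterior has profile $(D,R,G)$ at $\hat v$. Let $C^-_{s,a}$ and $C^+_{s,a}$ be the means of the lower and upper $\alpha$-tails of $X_{s,a}$. Then*
$$\rho^\star-\hat\rho\le3H\max_{s,a}(C^+_{s,a}-C^-_{s,a}).$$
*For independent states with arbitrary distributions, one may take $\alpha=\delta(1-\gamma)/2$.*

For light tails we obtain explicit constants. Let $\bar v$ and $\bar\pi$ be the optimal value function and an optimal deterministic policy of the mean model $\bar P=\mathbb E\tilde P$. This corresponds to $\alpha=0$ and $\beta\to0$. Put $\xi_{s,a}=(\tilde p_{s,a}-\bar p_{s,a})^\top\bar w_{s,a}$. We call an instance *$\sigma$-sub-Gaussian* if

$$\mathbb Ee^{\lambda\xi_{s,a}}\le e^{\lambda^2\sigma^2/2}\quad\text{for all }s,a\text{ and }\lambda\in\mathbb R.$$

**Theorem 3.6 (Sub-Gaussian Performance).** *Consider a $\sigma$-sub-Gaussian instance with profile $(D,R,G)$ and defect $\zeta<\delta$ at $\bar v$. Let $\ell=\ln\frac1{\delta-\zeta}$ and*
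$$\Gamma=\sigma\sqrt{2H(H\ln\kappa+G\ell)}.$$
*Then*
$$p_0^\top\bar v-\Gamma\le\rho_\delta(\bar\pi)\le\rho^\star\le p_0^\top\bar v+\Gamma.\tag{6}$$
*If $D=1$, then (6) also holds with $\Gamma=\frac12(R-1)H\sigma+\sigma\sqrt{2RHG\ell}$. If $\zeta=0$, the smallest applicable $\Gamma$ satisfies $2\Gamma\le4\sigma\Psi$.*

Thus $2\Gamma$ bounds both the loss of $\bar\pi$ and the gap between $\rho^\star$ and the certificate $p_0^\top\bar v-\Gamma$. For independent states, the table in Section 2 gives

$$\rho^\star-\rho_\delta(\bar\pi)\le\sigma H\sqrt{8\ln\frac{\min\{S,H\}}{\delta}}.\tag{7}$$

If, in addition, the return probabilities of uncertain states are at most $\theta\le1/2$, the loss is at most $2\theta H\sigma+\sigma\sqrt{32H\ln(1/\delta)}$. Its dependence on the horizon is $\sqrt H$ once $\theta\le H^{-1/2}$.

As the posterior concentrates, $R$ approaches $1$ even if revisits are frequent.

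**Theorem 3.7 (Asymptotic Performance).** *Fix an MDP and a sequence of posteriors with independent states, indexed by $N$. Suppose that $\tilde P\to P^\star$ in probability, and that each $\sqrt N\xi_{s,a}$ converges in law to a centered normal variable with variance at most $\sigma_{\max}^2$. Let $G^\star\le H$ be the maximum of $g^\pi_{P^\star}(s)$ over policies and over states whose rows are not known in advance.*

*For every $b>\sigma_{\max}\sqrt{2HG^\star\ln(1/\delta)}$, (6) holds with $\Gamma=b/\sqrt N$ for all large $N$. In particular,*
$$\limsup_{N\to\infty}\sqrt N\big(\rho^\star-\rho_\delta(\bar\pi)\big)\le\sigma_{\max}\sqrt{8HG^\star\ln(1/\delta)}.$$

## 4 Comparison with All Polynomial-Time Algorithms

The policy $\bar\pi$ uses only the posterior mean. We now show that an efficient algorithm with access to the whole posterior cannot achieve a better worst-case rate.

In this section, instances have rational data, and the posterior of each block is given as a finite list. An algorithm is deterministic and outputs a policy in $\Pi$. In this model, $\bar\pi$ is computable in polynomial time by linear programming. The parameters $H,\delta,D,R,G$ below are fixed rational constants.

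**Theorem 4.1 (Optimality).** *Assume P ≠ NP.*

*(a) There are absolute constants $c>0$ and $H_0$ with the following property. Let $H\ge H_0$, $\delta\le1/8$ and $1\le R\le G\le H$, and suppose that $D=1$ or $G\ge2$. No polynomial-time algorithm guarantees loss at most $c\sigma\Psi$ on all $\sigma$-sub-Gaussian instances with profile $(D,R,G)$ at $\bar v$.*

*(b) For every $\varepsilon\in(0,1)$ there is $H_0$ such that the following holds for all $H\ge H_0$ and $\delta\in(0,1/2)$. No polynomial-time algorithm guarantees loss at most $(1-\varepsilon)\sigma H\sqrt{8\ln H}$ on all $\sigma$-sub-Gaussian instances with independent states.*

Part (a) matches Theorem 3.6 in all five parameters at once. Part (b) matches (7), including its constant, for fixed $\delta$ as $H\to\infty$. Both parts concern the quality of the returned policy, whether or not the algorithm certifies it.

The hard instances contain cycles through non-risky states. The case $R=G=1$ therefore does not assert hardness for acyclic MDPs.

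## 5 Conclusion

For block-independent posteriors, the loss in percentile optimization can be bounded through block size and recurrence, with no further dependence on the number of states. For sub-Gaussian one-step values, (2) is the optimal polynomial-time rate in the range of Theorem 4.1, unless P = NP.

Computing our certificates requires a valid profile, although the table in Section 2 always supplies one. We do not prove a matching lower bound for the distribution-free Corollary 3.5. Posteriors in which all states are weakly dependent are treated here as a single block, and better bounds may hold for them.

## References

1. E. Lobo, C. Cousins, Y. Zick, M. Petrik. Percentile criterion optimization in offline reinforcement learning. NeurIPS 2023, arXiv:2404.05055, and the accompanying poster.
2. E. Delage, S. Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research*, 2010.
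3. R. H. Russel, M. Petrik. Beyond confidence regions: tight Bayesian ambiguity sets for robust MDPs. NeurIPS 2019.
4. B. Behzadian, R. H. Russel, M. Petrik, C. P. Ho. Optimizing percentile criterion using robust MDPs. AISTATS 2021.
5. M. Song, Y. Wang, E. Zhou. Evolving robustness–exploration trade-off in online reinforcement learning via quantile Bayesian risk MDPs. arXiv:2605.24345.
6. A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan, A. Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. ICML 2026.
7. R. H. Russel, B. Behzadian, M. Petrik. Entropic risk constrained soft-robust policy optimization. arXiv:2006.11679.
8. J. L. Hau, M. Petrik, M. Ghavamzadeh, R. Russel. RASR: risk-averse soft-robust MDPs with EVaR and entropic risk. arXiv:2209.04067.
9. B. O'Donoghue, I. Osband, R. Munos, V. Mnih. The uncertainty Bellman equation and exploration. ICML 2018.
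10. C. E. Luis, A. G. Bottero, J. Vinogradska, F. Berkenkamp, J. Peters. Model-based uncertainty in value functions. AISTATS 2023.
11. B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. NeurIPS 2021.
12. S. Mannor, D. Simester, P. Sun, J. N. Tsitsiklis. Bias and variance in value function estimation. ICML 2004.
13. O. Zeitouni. Random walks in random environment. *Lecture Notes in Mathematics* 1837, 2004.
14. L. N. Steimle, D. L. Kaufman, B. T. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.
15. Y. Li. Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224.
16. J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.
17. D. Berend, A. Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 2013.

## Appendix A. Proofs for Section 3

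### A.1 Proof of Proposition 3.1

Quantiles are monotone and commute with the addition of constants. The same is therefore true of clipping and of $L$. This gives monotonicity and $\mathcal T(v+c\mathbf 1)=\mathcal Tv+\gamma c\mathbf 1$. Applying $\mathcal T$ to $u\le v+\|u-v\|_\infty\mathbf 1$, and then exchanging $u$ and $v$, gives the contraction. This is the standard argument; see [6, Proposition 3.7]. ∎

### A.2 Proof of Lemma 3.2

Draw $\tilde P$, and then a trajectory $s_0,s_1,\dots$ under $\pi$. For each block $B$, put $\tilde d(B)=\sum_{s\in B}\tilde d^\pi(s)$ and $Y_B=\max_{s\in B}Y_s$. For a risky block, let $\tau_B$ be the first time the trajectory is in $B$, and put

$$C_B=\gamma^{\tau_B}c_{s_{\tau_B}},\qquad e_B=\mathbb E[C_B\mid\tilde P],$$

with $C_B=0$ if $\tau_B=\infty$.

The trajectory uses no row of $B$ before entering $B$. Hence $e_B$ is a function of the rows outside $B$, and is independent of $Y_B$. The strong Markov property gives

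$$\tilde d(B)=\mathbb E\big[\gamma^{\tau_B}g^\pi_{\tilde P}(s_{\tau_B})\mid\tilde P\big].$$

So, on the event (4),

$$e_B/R\le\tilde d(B)\le e_B.\tag{8}$$

**Part (a).** For a risky block,
$$\mathbb E[\tilde d(B)Y_B]\le\mathbb E[e_B]\,\mathbb E[Y_B]\le R\,\mathbb E[\tilde d(B)]\cdot D\eta.$$
For any other block $Y_B\le\eta$, so the final bound holds there too. Summing over blocks proves (a).

**An exponential bound.** Let $\psi(y)=\max\{y,y/R\}$. Suppose that a number $b$ satisfies

$$\mathbb Ee^{\psi(Y_B-b)}\le1\ \text{ for risky }B,\qquad Y_B\le b\ \text{ for all other }B.\tag{9}$$

We claim that $\Pr[Z>Hb+Gt]\le e^{-t}+\zeta$.

Let $Q=\sum_{B\text{ risky}}C_B\,\psi(Y_B-b)$. By (8), $\tilde d(B)y\le e_B\psi(y)$ for $y$ of either sign. Thus, on the event (4),

$$Z-Hb\le\sum_{B\text{ risky}}\tilde d(B)(Y_B-b)\le\mathbb E[Q\mid\tilde P].\tag{10}$$

Let $\mathcal F_n$ be generated by $s_0,\dots,s_n$ and by the rows of the blocks containing $s_0,\dots,s_{n-1}$. Given $\tilde P$, the probability of a path of length $n$ depends only on those rows. Therefore, on $\{\tau_B=n\}$, the conditional law of the rows of $B$ given $\mathcal F_n$ is their posterior law. On the same event, $C_B/G\in[0,1]$ is $\mathcal F_n$-measurable. Jensen's inequality gives

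$$\mathbb E\big[e^{(C_B/G)\psi(Y_B-b)}\mid\mathcal F_n\big]\le\big(\mathbb Ee^{\psi(Y_B-b)}\big)^{C_B/G}\le1.$$

At most one block is entered at each time. It follows that

$$\exp\Big(\frac1G\sum_{B\text{ risky}:\ \tau_B<n}C_B\,\psi(Y_B-b)\Big)$$

is a supermartingale. It starts at $1$ and converges to $e^{Q/G}$. By Jensen's inequality and Fatou's lemma,
$$\mathbb Ee^{\mathbb E[Q\mid\tilde P]/G}\le\mathbb Ee^{Q/G}\le1.$$
Markov's inequality and (10) prove the claim. It remains to verify (9) in each case.

**Part (b).** Take $b=\ln\kappa$. For all $y$, we have $e^{\psi(y)}\le1-1/R+e^y$. This is immediate for $y\ge0$. For $y<0$ it follows from the convexity bound $e^{y/R}\le1-1/R+e^y/R$. Hence a risky block satisfies
$$\mathbb Ee^{\psi(Y_B-b)}\le1-\frac1R+\frac1\kappa\sum_{s\in B}\mathbb Ee^{Y_s}\le1.$$
In any other block, $Y_B\le0\le b$.

**Part (c).** Take $b=Rm+(R-1)\eta$. The exponential function is $1$-Lipschitz on $(-\infty,0]$, so $e^{\psi(y)}\le e^y+(1-1/R)y_-$. Since $m\ge0$,
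$$\mathbb Ee^{\psi(Y_s)}\le e^m+(1-1/R)\eta\le e^{b/R}.$$
The slope of $\psi$ is at least $1/R$, so $\psi(y-b)\le\psi(y)-b/R$. This proves (9) for the risky blocks, which are singletons. In any other block, $Y_B\le m\le b$. ∎

### A.3 Proofs of Proposition 3.3, Theorem 3.4 and Corollary 3.5

Write $\Delta=\Delta_1+\Delta_2$ for the two terms in (5). For a policy $\pi$ and an array $F$, write $\langle F\rangle_\pi=\sum_{s,a}\tilde d^\pi(s)\pi(a|s)F_{s,a}$. Let $L$ and $U$ also denote the arrays $L(X_{s,a})$ and $U(X_{s,a})$. We first show that, for each fixed $\pi$, each of the following inequalities fails with probability at most $\delta/2$:

$$\langle L-[X]\rangle_\pi\le\Delta_1,\qquad\langle[X]-U\rangle_\pi\le\Delta_1,\qquad\big\langle|X-[X]|\big\rangle_\pi\le\Delta_2.\tag{11}$$

If $\beta=\infty$, the first two always hold. Otherwise $\mathbb Ee^{\beta(L_{s,a}-[X_{s,a}])}=1$. By convexity, $Y_s=\beta\sum_a\pi(a|s)(L_{s,a}-[X_{s,a}])$ satisfies $\mathbb Ee^{Y_s}\le1$. Lemma 3.2(b) with $t=\ln(2/\delta)$ gives the first inequality, and the second follows in the same way.

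If $\alpha\le\delta/(2SA)$, then with probability at least $1-\delta/2$ no variable is clipped from below. With the same probability, none is clipped from above. In this case we read the third inequality of (11) as two separate statements, one for $([X]-X)_+$ and one for $(X-[X])_+$. Only one of them is used at a time. If $\alpha>\delta/(2SA)$, the third inequality follows from Lemma 3.2(a) and Markov's inequality, and it implies both one-sided statements.

Since $\hat v(s)=L_{s,\hat\pi(s)}$, identity (3) gives
$$p_0^\top\hat v-\rho(\hat\pi,\tilde P)\le\langle L-[X]\rangle_{\hat\pi}+\langle([X]-X)_+\rangle_{\hat\pi}\le\Delta$$
with probability at least $1-\delta$. This proves Proposition 3.3.

For any $\pi$, we have $\hat v(s)\ge L_{s,a}$ for all $a$. So, with probability at least $1-\delta$,
$$\rho(\pi,\tilde P)-p_0^\top\hat v\le\langle W\rangle_\pi+\langle[X]-U\rangle_\pi+\langle(X-[X])_+\rangle_\pi\le\langle W\rangle_\pi+\Delta.$$
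If $t>\mathrm{VaR}_{2\delta}[\langle W\rangle_\pi]$, then $\Pr[\langle W\rangle_\pi\ge t]<1-2\delta$. Consequently
$$\Pr[\rho(\pi,\tilde P)\ge p_0^\top\hat v+t+\Delta]<1-\delta,$$
which gives $\rho_\delta(\pi)\le\hat\rho+t+2\Delta$. Letting $t$ decrease proves the first claim of Theorem 3.4. The second follows from $\langle W\rangle_\pi\le H\max_{s,a}W_{s,a}$.

For Corollary 3.5, the tail means are
$$C^-_{s,a}=L_{s,a}-\tfrac1\alpha\mathbb E(L_{s,a}-X_{s,a})_+,\qquad C^+_{s,a}=U_{s,a}+\tfrac1\alpha\mathbb E(X_{s,a}-U_{s,a})_+.$$
Both $\max W_{s,a}$ and $\eta/\alpha$ are therefore at most $\max(C^+_{s,a}-C^-_{s,a})$. Since $\Delta\le H\eta/\alpha$, the corollary follows. ∎

### A.4 Proof of Theorem 3.6

Put $\xi^\pi_s=\sum_a\pi(a|s)\xi_{s,a}$ and $Z^\pi=\sum_s\tilde d^\pi(s)\xi^\pi_s$. By (3) and the Bellman optimality equation for $\bar P$,

$$\rho(\pi,\tilde P)\le p_0^\top\bar v+Z^\pi,\quad\text{with equality for }\pi=\bar\pi.$$

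Since $\delta<1/2$, (6) follows once we show that, for every $\pi$,

$$\Pr[Z^\pi>\Gamma]\le\delta\quad\text{and}\quad\Pr[-Z^\pi>\Gamma]\le\delta.\tag{12}$$

The case $\sigma=0$ is trivial, so let $\sigma>0$. By convexity, $\xi^\pi_s$ is $\sigma$-sub-Gaussian. Apply Lemma 3.2(b) to $Y_s=\pm\lambda\xi^\pi_s-\lambda^2\sigma^2/2$ with $t=\ell$. This proves (12) with threshold
$$\frac{H\lambda\sigma^2}2+\frac{H\ln\kappa+G\ell}{\lambda}.$$
Minimizing over $\lambda>0$ gives the first value of $\Gamma$.

Now let $D=1$. The variable $\xi^\pi_s$ is centered with variance at most $\sigma^2$, so its positive and negative parts each have mean at most $\sigma/2$. Apply Lemma 3.2(c) to $Y_s=\pm\lambda\xi^\pi_s$ with $m=\lambda^2\sigma^2/2$ and $\eta=\lambda\sigma/2$. The threshold becomes
$$\frac{(R-1)H\sigma}2+\frac{RH\lambda\sigma^2}2+\frac{G\ell}\lambda.$$
Minimizing gives the second value of $\Gamma$.

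Finally let $\zeta=0$. If $\sqrt{\ln\kappa}\le\kappa-1$, the first value satisfies $2\Gamma\le\sqrt8\,\sigma\Psi$. Otherwise $\kappa<2$, so $D=1$ and $R<2$, and the second value satisfies $2\Gamma\le4\sigma\Psi$. ∎

### A.5 Proof of Theorem 3.7

Choose $\lambda>0$ with $H\lambda\sigma_{\max}^2/2+G^\star\ln(1/\delta)/\lambda<b$, and let $\epsilon\in(0,\delta/2)$.

The map $(\pi,P)\mapsto g^\pi_P(s)$ is continuous on a compact set and is at least $1$. Take $c_s=\sqrt{1+\epsilon}\,g^\pi_{P^\star}(s)$. For large $N$, the posterior then has profile $(1,1+\epsilon,(1+\epsilon)G^\star)$ with defect $\epsilon$.

Let $\xi'_{s,a}$ be $\sqrt N\xi_{s,a}$ clipped to $[-K,K]$. Choose $K$ so that, for large $N$, the probability that any pair is clipped is at most $\epsilon$. Symmetric clipping does not increase the moment generating function of a centered normal variable. Weak convergence therefore gives, for large $N$,
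$$\mathbb Ee^{\pm\lambda\xi'_{s,a}}\le e^{\lambda^2\sigma_{\max}^2/2+\epsilon}.$$

Apply Lemma 3.2(b) to $Y_s=\pm\lambda\sum_a\pi(a|s)\xi'_{s,a}-\lambda^2\sigma_{\max}^2/2-\epsilon$. For either sign, with probability at least $1-\delta$,

$$\pm\sqrt NZ^\pi\le\frac{H\lambda\sigma_{\max}^2}2+\frac{2H\epsilon+(1+\epsilon)G^\star\ln\frac1{\delta-2\epsilon}}\lambda.$$

The right side is below $b$ for small $\epsilon$, and the required size of $N$ does not depend on $\pi$. Thus (12), and hence (6), holds with $\Gamma=b/\sqrt N$. ∎

## Appendix B. Proof of Theorem 4.1

The construction has two parts. A zero-reward *router* sends the trajectory to one of two *payoff chains*, and steering it to the better chain is NP-hard. The two chains have the same value in the mean model but different values under the posterior. States with only one action may be padded with copies of that action.

### B.1 The router

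A *payoff chain* is a fixed single-action instance with an entry distribution, in which every state's one-step reward $\tilde p_s^\top r_s$ has posterior mean zero. Its *value* is its expected discounted return given the model, which is a random variable.

**Lemma B.1.** *For every $\epsilon\in(0,1)$ there is $H_0(\epsilon)$ such that the following holds for fixed $H\ge H_0(\epsilon)$ and $\delta\in(0,1/2)$. Suppose that two payoff chains have values $V_+$ and $V_-$ with*

$$\Pr[V_+<u]\le\delta/4,\qquad\Pr[V_-\le-l]\ge2\delta,\qquad\Pr[\max\{|V_+|,|V_-|\}>M]\le\delta/4.$$

*Then it is NP-hard to guarantee loss less than $u+l-4\epsilon M$ on instances that consist of these chains and additional independent zero-reward states. These instances have $\bar v=0$, and all blocks that are risky at $\bar v$ lie in the chains. No transition leaves a chain.*

*Proof.* We use the gap version of Max-Cut [16]. There are rational constants $0<c_0<c_1\le1$ such that it is NP-hard to distinguish multigraphs with a cut containing at least a fraction $c_1$ of the edges from those in which every cut contains at most a fraction $c_0$.

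*A single test.* Given a graph, create a root and one state for each vertex. The test has two exits, *win* and *lose*. Only the root's row is uncertain. To draw it, choose a uniform edge $\{i,j\}$ and toss a fair coin.

- On heads, the root moves to *lose* with probability $1/2$, and to each of $i$ and $j$ with probability $1/4$.
- On tails, choose one endpoint uniformly. The root moves to *win* or to that endpoint, each with probability $1/2$.

Each vertex has two actions. *Stop* moves to *win* or *lose* with equal probability, and *retry* returns to the root. Let $x_i$ be the probability that the policy stops at $i$. Under any policy and model, the test lasts at most $4$ steps in expectation.

Fix the root's row, and let $x$ be the average stopping probability of the vertices that it reaches. The test ends through *stop* with probability $F(x)=x/(1+x)$. It is won with probability $F(x)/2$ on heads and $1-F(x)/2$ on tails. Averaged over the posterior, the probability of winning is

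$$\omega=\frac12+\frac14\,\mathbb E_{\{i,j\}}\Big[F\Big(\frac{x_i+x_j}2\Big)-\frac{F(x_i)+F(x_j)}2\Big].\tag{13}$$

Order the endpoints so that $y=1+x_i\le z=1+x_j$. The bracket equals $\frac{(z-y)^2}{2yz(y+z)}$. For $1\le y\le z\le2$,
$$\frac{z-y}{2yz(y+z)}\le\frac{z-1}{2z(1+z)}\le\frac1{12}.$$
So the bracket is at most $|x_i-x_j|/12$, with equality when $x_i,x_j\in\{0,1\}$.

Rounding all the $x_i$ at a common uniform threshold cuts an edge with probability $|x_i-x_j|$. Hence the maximum of $\omega$ is $1/2+c^\star/48$, where $c^\star$ is the largest fraction of edges in a cut. Put $\omega_0=1/2+c_0/48$ and $\omega_1=1/2+c_1/48$.

*Amplification.* Choose $m$ with $e^{-m(\omega_1-\omega_0)^2/2}\le\epsilon/4$, and let $H_0(\epsilon)=16m/\epsilon$.

A *ladder* runs $m$ tests in sequence. It contains a separate, independent copy of the test for each round and each possible number of earlier wins. After round $m$, it enters the plus chain if the fraction of wins is at least $(\omega_0+\omega_1)/2$, and the minus chain otherwise. The instance consists of $\lceil2\epsilon^{-2}\ln(4/\delta)\rceil$ independent ladders feeding the same two chains. The initial distribution is uniform on their first roots.

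The instance has polynomial size. All mean one-step rewards vanish, so $\bar v=0$, and no state of a ladder is risky at $\bar v$.

Let $T$ be the time at which a chain is entered, and put
$$a_\pm=\mathbb E[\gamma^T\mathbf 1\{\text{chain}\pm\text{is entered}\}\mid\tilde P].$$
Then $\rho(\pi,\tilde P)=a_+V_++a_-V_-$ and $a_++a_-\le1$.

Call a policy *strong* if $\omega\ge\omega_1$ in every copy of the test, and *weak* if $\omega\le\omega_0$ in every copy. Under the joint law of model and trajectory, each test is won with its own probability $\omega$ given the past, because its root row has not yet been used. The number of wins can therefore be compared with a binomial variable. By Hoeffding's inequality, a strong policy reaches the plus chain from each ladder with probability at least $1-\epsilon/4$. Also $\mathbb E[1-\gamma^T]\le4m/H\le\epsilon/4$.

Thus $a_+$ is an average of independent $[0,1]$-valued variables, one per ladder, each with mean at least $1-\epsilon/2$. A second application of Hoeffding's inequality gives $\Pr[a_+<1-\epsilon]\le\delta/4$. In the same way, a weak policy has $\Pr[a_-<1-\epsilon]\le\delta/4$.

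It follows that, outside an event of probability at most $\delta/2$, the return of a strong policy is within $2\epsilon M$ of $V_+$. The same holds for a weak policy with $V_-$. Hence
$$\rho_\delta(\text{strong})\ge u-2\epsilon M,\qquad\rho_\delta(\text{weak})\le-l+2\epsilon M.$$
For the second inequality, note that the return is at most $-l+2\epsilon M$ with probability at least $3\delta/2>\delta$.

If $c^\star\ge c_1$, a strong policy exists, so a policy with loss less than $u+l-4\epsilon M$ is not weak. If $c^\star\le c_0$, every policy is weak. Formula (13) decides in polynomial time whether the returned policy is weak, and so distinguishes the two cases. ∎

### B.2 Three payoff chains

We use the Kearns–Saul inequality; see [17] for a proof. If $\chi$ is Bernoulli with mean $q\le1/2$, then for all real $\lambda$,
$$\mathbb Ee^{\lambda(\chi-q)}\le\exp\Big(\frac{(1-2q)\lambda^2}{4\ln((1-q)/q)}\Big),$$
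where the exponent is $\lambda^2/8$ at $q=1/2$. Since $-\ln(1-q)\le2q\ln2\le2q\ln(1/q)$, the variable $\chi-q$ is $\sigma_q$-sub-Gaussian with
$$\sigma_q=(2\ln(1/q))^{-1/2}.$$

Each chain below has $k$ independent links, followed by a known absorbing state with zero reward.

**Chain I: variable holding times.** Let $1<R\le H$, $q\le1/2$ and $h=(1-1/R)/\gamma\le1$. Link $i$ is a single state with an independent Bernoulli$(q)$ variable $\chi_i$. It loops with probability $h\chi_i$ and otherwise advances. Looping pays $q-1/h$, and advancing pays $q$.

The one-step reward is $q-\chi_i$, and the expected discounted time in the link is $g=1+(R-1)\chi_i$. So the chain is $\sigma_q$-sub-Gaussian with profile $(1,R,R)$.

Averaged over the posterior, a link yields discounted reward $\mathbb E[g(q-\chi_i)]=-q(1-q)(R-1)$. It multiplies later rewards by $\phi=1-\mathbb Eg/H\in[0,\gamma]$. By independence, the mean value of the chain is $-\mu$, where

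$$\mu=H(1-\phi^k)\,\frac{q(1-q)(R-1)}{1+q(R-1)}.\tag{14}$$

We take many independent copies and enter one uniformly. By the law of large numbers, the resulting value is arbitrarily close to $-\mu$ with probability arbitrarily close to $1$. The number of copies depends only on the fixed parameters.

**Chain II: dependence inside a block.** Let $D\ge2$, $H>2$ and $q=1/D$. Each link is a block of $D$ states, and the posterior marks one of them, $J$, uniformly at random. Every state of the block moves to $J$ with probability $1/2$ and otherwise advances. Each block is entered at a uniform state. A self-loop pays $q-2$, and every other transition from the block's states pays $q$.

State $j$ has one-step reward $q-\mathbf 1\{J=j\}$, and $g=1/(1-\gamma/2)$ is deterministic. So the chain is $\sigma_q$-sub-Gaussian with profile $(D,1,2)$.

Given any model, the expected reward is $0$ on the step after entering a block, and $q-1\le-1/2$ on the step after an internal move. The probability that the $t$-th move is internal does not depend on the model, and it equals $1/2$ for $1\le t\le k$. The value is therefore a constant $-l$. For large $k$,

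$$l\ge\tfrac14\sum_{t=1}^k\gamma^t\ge\frac H8=\frac{\sigma_qH\sqrt{2\ln D}}8.\tag{15}$$

**Chain III: fixed holding times.** Let $1\le G\le H$ and $k=\lceil H/G\rceil\le2H/G$. Link $i$ has a main state and two relays with known rows. Let $\xi_i$ be the average of $n$ independent uniform signs. The main state moves to the first relay with probability $(1+\xi_i)/2$ and reward $1$. Otherwise it moves to the second relay with reward $-1$. Each relay pays zero, returns to the main state with probability $1-1/G$, and otherwise advances.

At a main state, $g=1/(1-\gamma^2(1-1/G))\le G$ is deterministic. So the chain has profile $(1,1,G)$ and is $\sigma$-sub-Gaussian with $\sigma=n^{-1/2}$.

Its value is $V=\sum_id_i\xi_i$, where the occupancies $d_i$ of the main states depend on neither the model nor $n$. Crossing a link has expected discount
$$\phi=\frac{\gamma^2}{\gamma^2+G(1-\gamma^2)}\le\frac1{1+G/H}.$$
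Hence $\phi^k\le1/2$ and $\sum_id_i=(1-\phi^k)/(1-\gamma^2)\ge H/4$. By Cauchy–Schwarz, $\|d\|_2^2\ge HG/32$.

Let $\delta\le1/8$, let $\Phi$ be the standard normal distribution function, and set
$$l=\sigma\|d\|_2\,\Phi^{-1}(1-3\delta),\qquad M=\sigma\|d\|_2\sqrt{2\ln(8/\delta)}.$$
By the central limit theorem, $\Pr[V\le-l]\ge2\delta$ for a sufficiently large fixed $n$. The sub-Gaussian tail bound gives $\Pr[|V|>M]\le\delta/4$.

The ratio $\Phi^{-1}(1-3\delta)/\sqrt{2\ln(8/\delta)}$ is continuous and positive on $(0,1/8]$, and tends to $1$ as $\delta\to0$. So there are absolute constants $c',C'>0$ with

$$l\ge c'\sigma\sqrt{HG\ln(1/\delta)},\qquad M\le C'l.\tag{16}$$

### B.3 Completing the proof

**Part (a).** Let the plus chain be a single absorbing state with zero reward, so $u=0$. There are three choices for the minus chain, and each satisfies the profile $(D,R,G)$ when it applies.

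- If $R>1$, use Chain I with $q=\min\{1/2,1/R\}$ and $\phi^k\le1/2$. The fraction in (14) is at least $1/8$ for $R\ge2$, and at least $(R-1)/6$ for $R<2$. Hence $\mu\ge\frac1{16}\sigma_qH\min\{R-1,\sqrt{\ln R}\}$. With enough copies, we may take $l=\mu/2$ and $M=3l$.
- If $D\ge2$, then $G\ge2$ and Chain II applies, with $l$ as in (15) and $M=l$.
- Chain III always applies, with $l$ and $M$ as in (16).

The first term of $\Psi$ satisfies
$$\min\{\kappa-1,\sqrt{\ln\kappa}\}\le\sqrt2\max\big\{\sqrt{\ln D},\ \min\{R-1,\sqrt{\ln R}\}\big\}.$$
This is immediate for $D=1$. For $D\ge2$ it follows from $\kappa\le\max\{D,R\}^2$ and from $\sqrt{\ln R}\le R-1$ when $R\ge2$.

One of the three choices therefore has $l\ge c''\sigma\Psi$ and $M\le Cl$, with absolute constants $c''>0$ and $C\ge1$. Apply Lemma B.1 with $\epsilon=1/(8C)$. It is NP-hard to guarantee loss less than $l/2$, which proves (a) with $c=c''/4$.

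**Part (b).** Let the minus chain be Chain I with $R=H$, $q=\lceil\ln H\rceil/H$ and $\phi^k\le1/H$. Let the plus chain be an independent copy with all rewards negated. The resulting instance has independent states and is $\sigma_q$-sub-Gaussian.

As $H\to\infty$, we have $q\to0$, $q(H-1)\to\infty$ and $\ln(1/q)/\ln H\to1$. So (14) gives
$$\mu=(1-o(1))H=(1-o(1))\,\sigma_qH\sqrt{2\ln H}.$$

With enough copies in each chain, Lemma B.1 applies with $u=l=(1-\epsilon)\mu$ and $M=2\mu$. It is therefore NP-hard to guarantee loss less than
$$2(1-5\epsilon)\mu=(1-5\epsilon)(1-o(1))\,\sigma_qH\sqrt{8\ln H}.$$
Taking $\epsilon=\varepsilon/10$ and $H$ large proves (b). ∎
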